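\documentclass[11pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sign}{\operatorname{sign}}

\title{Sufficient conditions for global minima and unique stationary points in optimal control of semilinear equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ahmad Ali, Deckelnick and Hinze proved that a stationary point of a semilinear elliptic tracking problem is a global minimum if the nonlinearity $\phi$ obeys a structural condition and the adjoint state satisfies $\|\bar p\|_{L^q}\le\eta$ with an explicit $\eta$. We extend their theorem to a criterion that needs no structural condition. We then give conditions on one stationary point which imply more, namely that no other stationary control exists. In the absence of control constraints, and for arbitrary state bounds, the original inequality $\|\bar p\|_{L^q}<\eta$ is such a condition for $\phi(y)=y|y|$, and a fixed fraction of $\eta$ suffices for higher powers. In the absence of state constraints we treat general monotone $C^1$ nonlinearities and also obtain a global error bound. With no constraints and $M$-Lipschitz $\phi_y$ it suffices that $M\|\bar p\|_{L^\infty}<\tanh\pi+\alpha\lambda_1^2$, where $\alpha$ is the control cost and $\lambda_1$ the first Dirichlet eigenvalue. Here $\tanh\pi\approx0.996$ cannot be replaced by a number above $1$. If both kinds of constraints are present, even $\bar p=0$ does not exclude a second stationary control.
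\end{abstract}

\section{Introduction and problem setting}

On a bounded convex polygon or polyhedron $\Omega\subset\R^d$, $d\in\{2,3\}$, we study the state equation
\begin{equation}\label{state}
-\Delta y+\phi(\cdot,y)=u\quad\mbox{in }\Omega,\qquad y=0\quad\mbox{on }\partial\Omega .
\end{equation}
Throughout, $\phi$ is a Carath\'eodory function. For almost every $x$ the function $\phi(x,\cdot)$ is $C^1$, nondecreasing and zero at the origin, and $\phi_y$ is bounded for bounded $y$, uniformly in $x$. Every $u\in L^2(\Omega)$ then has exactly one state $y=\mathcal G(u)$ in $Y:=H^2(\Omega)\cap H^1_0(\Omega)$. Writing $\|\cdot\|$ for the norm of $L^2(\Omega)$, we consider
\[
(\mathbb P)\qquad
\min_{u\in U_{ad}}J(u):=\frac12\|y-y_0\|^2+\frac\alpha2\|u\|^2
\quad\mbox{subject to } y=\mathcal G(u),\ \ y_a\le y\le y_b\mbox{ in }K .
\]
The data are $y_0\in L^2(\Omega)$, $\alpha>0$ and $U_{ad}=\{u\in L^2(\Omega):u_a\le u\le u_b\}\neq\emptyset$ with constant, possibly infinite, bounds. The state bounds are continuous, with $y_a<y_b$ on $K$. The set $K$ is a compact, possibly empty, subset of $\Omega$, or else $K=\bar\Omega$ and $y_a<0<y_b$ on $\partial\Omega$.

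We call $(\bar u,\bar y,\bar p,\bar\mu)$ a \emph{stationary point}, and $\bar u$ a \emph{stationary control}, if $\bar u$ is feasible, $\bar y=\mathcal G(\bar u)$, and $\bar p\in L^2(\Omega)$, $\bar\mu\in\mathcal M(K)$ satisfy
\begin{align}
&\int_\Omega\bar p\,\bigl(-\Delta f+\phi_y(\cdot,\bar y)f\bigr)dx=\int_\Omega(\bar y-y_0)f\,dx+\int_Kf\,d\bar\mu&&\forall f\in Y,\label{adj}\\
&\int_\Omega(\bar p+\alpha\bar u)(u-\bar u)\,dx\ge0&&\forall u\in U_{ad},\label{viu}\\
&\int_K(f-\bar y)\,d\bar\mu\le0&&\forall f\in C^0(K),\ y_a\le f\le y_b.\label{vimu}
\end{align}
Local minima are stationary under a constraint qualification \cite{Casas}, and none is needed if $K=\emptyset$. As $(\mathbb P)$ is not convex, a stationary control need not be optimal. Ahmad Ali, Deckelnick and Hinze \cite{ADH16,ADH19} found a test for global optimality for nonlinearities satisfying
\begin{equation}\label{struct}
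\Bigl|\frac{\phi_y(x,y_2)-\phi_y(x,y_1)}{y_2-y_1}\Bigr|\le M\Bigl(\frac{\phi(x,y_2)-\phi(x,y_1)}{y_2-y_1}\Bigr)^\gamma
\quad\mbox{for a.a. $x$ and all }y_1\ne y_2,
\end{equation}
with $\gamma\in[0,1)$ and $M>0$. Let us call $q<\infty$ \emph{admissible for $\gamma$} if $q(1-\gamma)>1$ in the case $d=2$ and $q(1-\gamma)\ge\frac32$ in the case $d=3$. For such $q$ put
\[
t=\frac{2q(1-\gamma)}{q(1-\gamma)-1},\qquad\theta=d\Bigl(\frac12-\frac1t\Bigr),\qquad\rho=\frac d{2q}+\gamma\in(0,1],\qquad L=M\Bigl(\frac{1-\gamma}{2-\gamma}\Bigr)^{1-\gamma}\ge\frac M2 .
\]
Let $C_t$ be a constant in the Gagliardo--Nirenberg inequality
\begin{equation}\label{GN}
\|f\|_{L^t}\le C_t\|f\|_{L^2}^{1-\theta}\|\nabla f\|_{L^2}^\theta,\qquad f\in H^1(\R^d),
\end{equation}
and define, with $0^0=1$,
\begin{equation}\label{eta}
\eta:=L^{-1}C_t^{2(\gamma-1)}\alpha^{\frac\rho2}\Bigl(\frac d{2q}\Bigr)^{-\frac d{2q}}\gamma^{-\gamma}(2-\rho)^{\frac\rho2-1}\rho^{\frac\rho2}.
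\end{equation}
The value of $\eta$ for $\gamma=0$ and $M=1$ is denoted by $\eta_0$.

\begin{Theorem}[{\cite[Theorem 2.5]{ADH19}}]\label{old}
Let $\phi$ satisfy \eqref{struct}, let $q$ be admissible for $\gamma$, and let $(\bar u,\bar y,\bar p,\bar\mu)$ be a stationary point. If $\|\bar p\|_{L^q}\le\eta$, then $\bar u$ is a global minimum of $(\mathbb P)$. If $\|\bar p\|_{L^q}<\eta$, it is the only one.
\end{Theorem}

For $d=3$ the statement in \cite{ADH19} has further restrictions, which serve only to ensure that $\bar p\in L^q(\Omega)$.

Theorem \ref{old} has two limitations. Condition \eqref{struct} excludes $e^y-1$ and the $C^1$ powers $|y|^{m-1}y$ with $1<m<2$. More importantly, the conclusion leaves room for other local minima and for saddle points, at which a numerical method may stop. We address both limitations.
\begin{enumerate}
\item Theorem \ref{glob} is a criterion for global optimality that allows every $\phi$ and all constraints introduced above. It contains Theorem \ref{old}, with the same constant.
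\item Suppose that there are no control constraints. For $\phi(y)=y|y|$, the nonlinearity that motivated \cite{ADH19}, the unchanged hypothesis $\|\bar p\|_{L^q}<\eta$ implies that $\bar u$ is the \emph{only stationary control}, whatever the state bounds. The same holds for $|y|^{m-1}y$ with a fixed fraction of $\eta$ if $m>2$, and with a weighted norm if $1<m<2$ (Theorem \ref{power}).
\item Suppose that there are no state constraints. Theorem \ref{spiral} gives, for general $\phi$, a condition which excludes other stationary controls and yields an error bound on all of $L^2(\Omega)$. For $\gamma=0$ it holds if $M\|\bar p\|_{L^\infty}<1+\alpha\lambda_1^2$ and $\alpha\lambda_1^2\ge0.045$, where $\lambda_1$ is the first Dirichlet eigenvalue of $-\Delta$. This bound on $\bar p$ is optimal. If control constraints are absent too, at most $0.4\%$ of it is lost for smaller $\alpha$ (Corollary \ref{linf}).
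\end{enumerate}
Some restriction on the constraints is needed in the last two items: Proposition \ref{both} shows that the stronger conclusion is false in the full setting of Theorem \ref{old}.

The method of \cite{ADH16} has been used for error estimates \cite{ADH18} and adapted to the obstacle problem \cite{ADH20} and to a tumor growth model \cite{EK}. Uniqueness of the minimizer for small targets is proved in \cite{PZ}. On the other hand, tracking problems can have several global minima \cite{CH,Pighin} and nonglobal local minima \cite{Pighin}. Verifiable second order conditions, which give local information, are the subject of \cite{RW} and of the recent paper \cite{FJ}. The familiar way to compare two stationary points is to add the inequalities \eqref{basic} below for both of them, and this requires bounds on both adjoint states. We assume nothing about the second point and use nonlinear test functions instead. Testing with monotone functions of the solution is classical \cite{BS}, but we have not met the particular vector field \eqref{field} elsewhere. The arguments of \S\,\ref{sec:glob} are a rearrangement of the proof in \cite{ADH19}.

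Section \ref{sec:cond} contains the three criteria. In \S\,\ref{sec:disc} the third one is transferred to a finite element scheme, where it can be evaluated. Section \ref{sec:ex} collects the counterexamples, and the Appendix establishes the properties of \eqref{field}.

\section{Optimality and uniqueness conditions for $(\mathbb P)$}\label{sec:cond}

Fix a stationary point $(\bar u,\bar y,\bar p,\bar\mu)$. We set $\eps:=\sqrt\alpha$, $\bar b:=\phi_y(\cdot,\bar y)$ and
\[
b(x,s):=\phi_y(x,\bar y(x)+s),\qquad a(x,s):=\int_0^1b(x,\xi s)\,d\xi,\qquad c(x,s):=\bar p(x)\,\frac{b(x,s)-\bar b(x)}s,
\]
with $c(x,0):=0$. Note that $a,b\ge0$. Given another control $u$, we write
\[
y=\mathcal G(u),\qquad v=u-\bar u,\qquad w=y-\bar y .
\]
In equations and integrals involving $w$, the functions $a,b,c$ are evaluated at $s=w(x)$. Thus
\begin{equation}\label{diff}
-\Delta w+aw=v .
\end{equation}
If $u$ is feasible, we expand the squares in $J$ and use \eqref{adj} with $f=w$, \eqref{viu} and \eqref{vimu}. As in \cite[(2.2)]{ADH19}, this gives
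\begin{equation}\label{basic}
2\bigl(J(u)-J(\bar u)\bigr)\ge\|w\|^2+\alpha\|v\|^2-2\int_\Omega\bar p\,(a-\bar b)\,w\,dx,
\end{equation}
with equality if there are no constraints. For $\tau>0$ define
\[
Q_\tau(f):=2\tau\eps\|\nabla f\|^2+(1-\tau^2)\|f\|^2,\qquad f\in X:=H^1_0(\Omega)\cap L^\infty(\Omega).
\]
These forms are related to $\eta$ as follows.

\begin{Lemma}\label{form}
Let $\gamma\in[0,1)$, $M>0$, let $q$ be admissible for $\gamma$, and put $\tau_*:=\sqrt{\rho/(2-\rho)}\in(0,1]$. For $g\in L^q(\Omega)$ the function
$V_g:=\max_{A\ge0}\,(2L|g|A^\gamma-2\tau_*\eps A)$
belongs to $L^1(\Omega)$, and
\[
\int_\Omega V_gf^2dx\le\Bigl(\frac{\|g\|_{L^q}}\eta\Bigr)^{\frac1{1-\gamma}}Q_{\tau_*}(f)\qquad\forall f\in X .
\]
For $\gamma=0$ we have $V_g=M|g|$.
\end{Lemma}

\begin{proof}
Both $V_g$ and the maximizer $A=A(x)$ are constant multiples of $|g|^{1/(1-\gamma)}\in L^1(\Omega)$. We may therefore assume that $\|g\|_{L^q}=\eta$. Since $(1-\gamma)\theta=\frac d{2q}$, H\"older's inequality and \eqref{GN} give
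\[
2L\int_\Omega|g|A^\gamma f^2dx\le2L\eta\,C_t^{2(1-\gamma)}\bigl(\|f\|^2\bigr)^{1-\rho}\bigl(\|\nabla f\|^2\bigr)^{\frac d{2q}}\Bigl(\int_\Omega Af^2dx\Bigr)^\gamma .
\]
By \eqref{eta},
\[
2L\eta\,C_t^{2(1-\gamma)}=\Bigl(\frac2{2-\rho}\Bigr)^{1-\rho}(2\tau_*\eps)^\rho\Bigl(\frac d{2q}\Bigr)^{-\frac d{2q}}\gamma^{-\gamma}.
\]
We apply the arithmetic--geometric mean inequality with weights $1-\rho,\frac d{2q},\gamma$ and use $\frac{2(1-\rho)}{2-\rho}=1-\tau_*^2$. The result is
$2L\int_\Omega|g|A^\gamma f^2dx\le Q_{\tau_*}(f)+2\tau_*\eps\int_\Omega Af^2dx$,
as claimed.
\end{proof}

\subsection{Conditions for a global minimum}\label{sec:glob}

\begin{Theorem}\label{glob}
Let $\tau>0$ and $V\in L^1(\Omega)$ satisfy
\begin{equation}\label{Vcond}
2\bar p\,\frac{a-\bar b}s-2\tau\eps a\le V\qquad\mbox{for a.a. $x\in\Omega$ and all }s\ne0 .
\end{equation}
If $\int_\Omega Vf^2dx\le Q_\tau(f)$ for all $f\in X$, then $\bar u$ is a global minimum of $(\mathbb P)$. If this inequality is strict for $f\ne0$, there is no other global minimum.
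\end{Theorem}

\begin{proof}
Let $u$ be feasible. From $\|\eps v-\tau w\|^2\ge0$ and \eqref{diff} we get
\[
\alpha\|v\|^2\ge2\tau\eps\int_\Omega\bigl(|\nabla w|^2+aw^2\bigr)dx-\tau^2\|w\|^2 .
\]
Hence \eqref{basic} and \eqref{Vcond} yield $2(J(u)-J(\bar u))\ge Q_\tau(w)-\int_\Omega Vw^2dx$. Finally, $w=0$ only if $u=\bar u$.
\end{proof}

Under \eqref{struct} one has $|a-\bar b|\le L|s|a^\gamma$, see \cite[(2.13)]{ADH19}. Then \eqref{Vcond} holds with $\tau=\tau_*$ and $V=V_{\bar p}$, and Lemma \ref{form} recovers Theorem \ref{old}. Without \eqref{struct} there is still a norm condition, and it involves $\phi$ only in a tube around $\bar y$. We use the convention $\infty\cdot0=0$.

\begin{Corollary}\label{tube}
Let $q$ be admissible for $\gamma=0$ and let $\tau_*$ be the corresponding number. For a measurable $R:\Omega\to(0,\infty]$ with $R\ge|\bar p|/(\tau_*\eps)$ put
\[
\Lambda_R:=\max\Bigl\{\sup_{0<|s|\le R}\frac{|b-\bar b|}{|s|},\ \frac{2\bar b}R\Bigr\}.
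\]
If $\|\Lambda_R\,\bar p\|_{L^q}\le\eta_0$, then $\bar u$ is a global minimum of $(\mathbb P)$. In the case of strict inequality it is the only one.
\end{Corollary}

\begin{proof}
For $|s|\le R$ we have $|a-\bar b|\le\frac12\Lambda_R|s|$. For $|s|>R$,
\[
2|\bar p|\,\frac{|a-\bar b|}{|s|}\le\frac{2|\bar p|}R(a+\bar b)\le2\tau_*\eps a+\Lambda_R|\bar p| .
\]
So \eqref{Vcond} holds with $\tau=\tau_*$ and $V=\Lambda_R|\bar p|$. Now apply Lemma \ref{form} with $\gamma=0$, $M=1$.
\end{proof}

\begin{Example}\label{exw}
For $\phi(y)=e^y-1$ and finite $R$ one finds $\Lambda_R=e^{\bar y}\max\{e^R-1,2\}/R$. For $\phi(y)=|y|^{m-1}y$ with $1<m\le2$, the inequality $|\xi^{m-1}-1|\le|\xi-1|$, $\xi\ge0$, gives $\Lambda_\infty\le m|\bar y|^{m-2}$. Example \ref{noweight} shows that a weight is indispensable if $m<2$.
\end{Example}

\subsection{Conditions for a unique stationary control: powers}

\begin{Theorem}\label{power}
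Let $U_{ad}=L^2(\Omega)$ and $\phi(y)=|y|^{m-1}y$, while $K,y_a,y_b$ are arbitrary. In each of the following cases $\bar u$ is the only stationary control and the unique global minimum of $(\mathbb P)$.
\begin{itemize}
\item[(a)] $1<m\le2$, $q$ is admissible for $\gamma=0$, and $m\,\bigl\||\bar y|^{m-2}\bar p\bigr\|_{L^q}<\eta_0$. For $m=2$ this is exactly the condition $\|\bar p\|_{L^q}<\eta$ of Theorem \ref{old}.
\item[(b)] $m>2$, $q$ is admissible for $\gamma=\frac{m-2}{m-1}$, and $\|\bar p\|_{L^q}\le\kappa\eta$. Here $\eta$ is formed with $M=(m-1)m^{1/(m-1)}$, and $\kappa\in(0,1)$ is a suitable constant depending only on $m,q,d$. For $m=3$ one can take $\kappa=\frac25$.
\end{itemize}
\end{Theorem}

\begin{proof}
In case (b), \eqref{struct} holds with the stated $\gamma$ and $M$ \cite[Example 2.4]{ADH19}. So $\bar u$ is the unique global minimum by Corollary \ref{tube} in case (a) and by Theorem \ref{old} in case (b). Let $(u,y,p,\mu)$ be any stationary point. We have to show that $w=0$.

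By \eqref{viu} we have $p=-\alpha u$ and $\bar p=-\alpha\bar u$, and \eqref{vimu} gives $\int_Kw\,d(\mu-\bar\mu)\ge0$. We subtract the two adjoint equations with $f=w$ and use $-\Delta w+bw=v+(b-a)w$. This yields
\begin{equation}\label{mono}
\int_\Omega\bigl[(1-c)w^2+\alpha v^2+\alpha(b-a)vw\bigr]dx\le0 .
\end{equation}
Let $\tau,\nu>0$ and $k:=\nu|w|^{m-1}$. Since $kw$ is a nondecreasing $C^1$ function of $w$, testing \eqref{diff} with $(2\tau\eps+\alpha k)w$ gives
\[
2\tau\eps\|\nabla w\|^2+\int_\Omega(2\tau\eps+\alpha k)(aw^2-vw)\,dx\le0 .
\]
We add this to \eqref{mono} and eliminate $v$ by means of
\[
\alpha v^2+\eps\bigl(\eps(b-a-k)-2\tau\bigr)vw\ge-\tfrac14\bigl(\eps(b-a-k)-2\tau\bigr)^2w^2 .
\]
Because $4ak-(b-a-k)^2=4ab-(a+b-k)^2$, we arrive at
\begin{equation}\label{key}
Q_\tau(w)\le\int_\Omega\bigl(c-\tau\eps\Sigma-\alpha H\bigr)w^2dx,\qquad\Sigma:=a+b-k,\quad H:=ab-\tfrac14\Sigma^2 .
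\end{equation}

\emph{Case (a).} Take $\nu=1$ and $\tau=\tau_*$. The function $\phi'(s)=m|s|^{m-1}$ is even and subadditive, so that
\[
|\phi'(y)-\phi'(y-\xi w)|\le\phi'(\xi w)\le\phi'(y)+\phi'(y-\xi w).
\]
Integration over $\xi\in(0,1)$ gives $|b-a|\le k\le a+b$. Thus $0\le\Sigma\le2\min\{a,b\}$, and consequently $H\ge0$. Moreover $c\le m|\bar y|^{m-2}|\bar p|$ by Example \ref{exw}. Now \eqref{key} and Lemma \ref{form} give
\[
Q_{\tau_*}(w)\le\eta_0^{-1}\,m\,\bigl\||\bar y|^{m-2}\bar p\bigr\|_{L^q}\,Q_{\tau_*}(w),
\]
and so $w=0$.

\emph{Case (b).} Take $\tau=\tau_*/2\le\frac12$ and write $Q:=Q_\tau(w)$. Then $Q_{\tau_*}(w)\le2Q$ and $\|w\|^2\le\frac43Q$. For every continuous nondecreasing $h$ with $h(0)=0$ one has $\int_\Omega(-\Delta\bar y)h(\bar y)\,dx\ge0$, by approximation with Lipschitz functions. The choice $h(s)=|\phi(s)|^{q-1}\sign s$ gives $\|\phi(\bar y)\|_{L^q}\le\|\bar u\|_{L^q}$, that is,
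\begin{equation}\label{ybound}
\bigl\|\alpha|\bar y|^m\bigr\|_{L^q}\le\|\bar p\|_{L^q}\le\kappa\eta .
\end{equation}
Choose $\nu=m$, and let $C$ denote constants depending only on $m,q,d$. As functions of $(\bar y,w)\in\R^2$, the quantities $\Sigma-\frac a2$ and $H$ are continuous and positively homogeneous of degrees $m-1$ and $2m-2$. At $(0,\pm1)$ they equal $\frac12$ and $m-\frac14$. Both are therefore nonnegative on a cone $|w|\ge C|\bar y|$, and it follows that
\[
\Sigma\ge\tfrac a2-C|\bar y|^{m-1},\qquad H\ge-C|\bar y|^{2m-2}\qquad\mbox{on }\R^2 .
\]
By \eqref{struct} we have $c\le2L|\bar p|a^\gamma$, hence $c-\frac12\tau\eps a\le\frac18V_{8\bar p}$. With Young's inequality for the term $C\eps|\bar y|^{m-1}$, \eqref{key} becomes
\begin{equation}\label{three}
Q\le\int_\Omega\Bigl(\tfrac18V_{8\bar p}+\tfrac14+C\alpha|\bar y|^{2m-2}\Bigr)w^2dx .
\end{equation}
The exponent $\tilde q:=\frac{qm}{2m-2}\ge q(1-\gamma)$ is admissible for $\gamma=0$. Since $1+(\rho-2)\frac{m-1}m=\frac d{4\tilde q}$, \eqref{ybound} implies
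\[
\bigl\|\alpha|\bar y|^{2m-2}\bigr\|_{L^{\tilde q}}\le\alpha\Bigl(\frac{\kappa\eta}\alpha\Bigr)^{\frac{2m-2}m}\le C\kappa^{\frac{2m-2}m}\alpha^{\frac d{4\tilde q}} .
\]
This is the power of $\alpha$ that occurs in $\eta_0$ for the exponent $\tilde q$. We apply Lemma \ref{form} to the first and third terms in \eqref{three}, and note that $Q_{\tau'}(w)\le CQ$ for all $\tau'\in(0,1]$. Then
\[
Q\le\Bigl(\tfrac14(8\kappa)^{m-1}+\tfrac13+C\kappa^{\frac{2m-2}m}\Bigr)Q,
\]
and $w=0$ if $\kappa$ is small enough.

For $m=3$ we choose $\nu=1$ instead. Then $\Sigma=3y(y+\bar y)$, $H=\frac34y^2w^2\ge0$ and $c=3\bar p(y+\bar y)$. Maximizing $c-\tau\eps\Sigma$ over $y\in\R$, we obtain from \eqref{key}
\begin{equation}\label{cubic}
Q\le\frac3{4\tau\eps}\,\|(\bar p+\tau\eps\bar y)w\|^2 .
\end{equation}
Here $L=2$ and $V_g=g^2/(\tau\eps)$. Lemma \ref{form} and \eqref{ybound} give $\|gw\|^2\le2\tau\eps\kappa^2Q$ both for $g=\bar p$ and for $g=\alpha\bar y^3$. In particular,
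\[
\|\bar yw\|\le\|\bar y^3w\|^{1/3}\|w\|^{2/3}\le\eps^{-1/2}(4\kappa/3)^{1/3}Q^{1/2}.
\]
Thus \eqref{cubic} yields $Q\le\frac32\bigl(\kappa+\frac12(4\kappa/3)^{1/3}\bigr)^2Q$. For $\kappa=\frac25$ the factor is less than $0.98$.
\end{proof}

\subsection{Conditions for a unique stationary control: general nonlinearities}

For general $\phi$ there is no relation between $a$ and $b$ with which to control the term $(b-a)vw$ in \eqref{mono}. We avoid this term by testing each of the two equations with a function that has the sign of its own unknown. Fix $\tau>0$. For $(w,z)\in\R^2$ with $wz\ne0$ let
\[
\sigma:=\begin{cases}e^\pi\tau&\mbox{if }wz>0,\\ \tau&\mbox{if }wz<0,\end{cases}
\qquad\vartheta:=\arctan\frac{\sigma w}z,
\]
and define
\begin{equation}\label{field}
\Psi(w,z)=(\psi_1,\psi_2):=e^{-2\vartheta}(\sigma^2w,\,z),\qquad N(w,z):=e^{-\vartheta}\sqrt{\sigma^2w^2+z^2}.
\end{equation}
The jump of $\sigma$ across the $w$-axis compensates that of $\vartheta$. By Lemma \ref{app}, $\Psi$ and $N$ extend to Lipschitz maps on $\R^2$, and for $w,z\in X$ the composed functions lie in $X$ and satisfy
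\begin{equation}\label{grad}
\int_\Omega\bigl(\nabla w\cdot\nabla\psi_1+\nabla z\cdot\nabla\psi_2\bigr)dx\ge\|\nabla N\|^2 .
\end{equation}

In this subsection $K=\emptyset$. For $u\in L^2(\Omega)$ let $p_u\in Y$ solve $-\Delta p_u+\phi_y(\cdot,y)p_u=y-y_0$, and let $\Pi$ be the projection of $\R$ onto $[u_a,u_b]$. Then $u$ is stationary if and only if $u=\Pi(-p_u/\alpha)$, and $\bar p=p_{\bar u}$. We put $\chi_0:=1$ if $U_{ad}=L^2(\Omega)$ and $\chi_0:=0$ otherwise.

\begin{Theorem}\label{spiral}
Let $K=\emptyset$. Suppose that $\tau,\delta>0$ and $0\le W\in L^1(\Omega)$ satisfy
\begin{equation}\label{Wform}
\int_\Omega Wf^2dx\le(1-\delta)\|\nabla f\|^2\qquad\forall f\in X
\end{equation}
and, for almost all $x\in\Omega$ and all $s\ne0$,
\begin{equation}\label{Wcond}
1-\chi_0e^{2\pi}\tau^2-2e^\pi\tau\eps\bigl(W+\sqrt{ab}\bigr)\ \le\ c\ \le\ 1-\tau^2+2\tau\eps\bigl(W+\sqrt{ab}\bigr).
\end{equation}
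Then
\begin{equation}\label{error}
\|u-\bar u\|\le\Bigl(1+\frac{2e^\pi\tau}{\delta\lambda_1\sqrt\alpha}\Bigr)\bigl\|u-\Pi(-p_u/\alpha)\bigr\|\qquad\forall u\in L^2(\Omega).
\end{equation}
In particular, $\bar u$ is the only stationary control and the unique global minimum of $(\mathbb P)$.
\end{Theorem}

\begin{proof}
Put $r:=u-\Pi(-p_u/\alpha)$ and $z:=(p_u-\bar p)/\eps\in Y$. As $\Pi$ is nondecreasing and $1$-Lipschitz, we have $v=r-\chi z/\eps$ with a measurable $\chi$ satisfying $\chi_0\le\chi\le1$. The differences of the state equations and of the adjoint equations read
\begin{equation}\label{system}
\eps(-\Delta w+aw)=\eps r-\chi z,\qquad\eps(-\Delta z+bz)=(1-c)w .
\end{equation}
We test them with $\psi_1$ and $\psi_2$, respectively, and add. By \eqref{grad},
\[
\eps\|\nabla N\|^2\le\int_\Omega(T+\eps r\psi_1)\,dx,\qquad T:=(1-c)w\psi_2-\chi z\psi_1-\eps(aw\psi_1+bz\psi_2).
\]
We claim that $T\le\eps WN^2$. Where $wz=0$, Lemma \ref{app} shows that $w\psi_2=z\psi_1=0$ and $w\psi_1,z\psi_2\ge0$, so $T\le0$. Where $wz\ne0$ we have
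\[
(1-c-\chi\sigma^2)\,wz\le2\sigma\eps\bigl(W+\sqrt{ab}\bigr)|wz| .
\]
For $wz>0$ this follows from the left inequality in \eqref{Wcond} and $\chi\ge\chi_0$. For $wz<0$ it follows from the right inequality and $\chi\le1$. Since $a\sigma^2w^2+bz^2\ge2\sigma\sqrt{ab}\,|wz|$, we conclude that
\[
T=e^{-2\vartheta}\bigl[(1-c-\chi\sigma^2)wz-\eps(a\sigma^2w^2+bz^2)\bigr]\le2\eps We^{-2\vartheta}\sigma|wz|\le\eps WN^2 .
\]
Now \eqref{Wform} and the bound $|\psi_1|\le e^\pi\tau N$ from Lemma \ref{app} give
\[
\delta\lambda_1\|N\|^2\le\delta\|\nabla N\|^2\le e^\pi\tau\|r\|\,\|N\| .
\]
The same lemma gives $|z|\le2N$, so $\|v\|\le\|r\|+2\|N\|/\eps$, and \eqref{error} follows. A global minimum exists and is stationary, hence it equals $\bar u$.
\end{proof}

We derive two norm conditions. Let $\tau_0^2:=2/(e^{2\pi}+1)<0.0038$, so that $1-\tau_0^2=\tanh\pi$. For $\tau\ge\tau_0$ we have $e^{2\pi}\tau^2-1\ge1-\tau^2$. Therefore \eqref{Wcond} holds whenever
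\begin{equation}\label{simple}
\chi_0=1,\qquad\tau\ge\tau_0,\qquad|c|\le1-\tau^2+2\tau\eps\bigl(W+\sqrt{ab}\bigr).
\end{equation}

\begin{Corollary}\label{linf}
Let $K=\emptyset$ and let $\phi$ satisfy \eqref{struct} with $\gamma=0$. The conclusions of Theorem \ref{spiral} hold, for suitable $\tau,\delta$, in each of the following cases:
\begin{itemize}
\item[(a)] $U_{ad}=L^2(\Omega)$ and $M\|\bar p\|_{L^\infty}<\tanh\pi+\alpha\lambda_1^2$;
\item[(b)] $U_{ad}=L^2(\Omega)$, $\alpha\lambda_1^2\ge0.0038$ and $M\|\bar p\|_{L^\infty}<1+\alpha\lambda_1^2$;
\item[(c)] $u_a,u_b$ are arbitrary, $\alpha\lambda_1^2\ge0.045$ and $M\|\bar p\|_{L^\infty}<1+\alpha\lambda_1^2$.
\end{itemize}
\end{Corollary}

\begin{proof}
Put $\ell:=\eps\lambda_1$ and $\beta:=M\|\bar p\|_{L^\infty}\ge|c|$. We take $W=(1-\delta)\lambda_1$ with small $\delta>0$. If $\chi_0=1$, then by \eqref{simple} it suffices that $\beta<1-\tau^2+2\tau\ell$ for $\tau=\max\{\tau_0,\ell\}$. The right-hand side equals $1+\ell^2$ if $\ell\ge\tau_0$, and is at least $\tanh\pi+\ell^2$ otherwise. This proves (a) and (b). In case (c) take $\tau=\ell$. Then \eqref{Wcond} holds if $\beta<1+\ell^2$ and $\beta<2e^\pi\ell^2-1$. The first inequality implies the second, because $\ell^2\ge0.045>2/(2e^\pi-1)$.
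\end{proof}

On the unit square, (b) covers $\alpha\ge10^{-5}$ and (c) covers $\alpha\ge1.2\cdot10^{-4}$.

For $d=3$, H\"older's and Sobolev's inequalities show that \eqref{GN} holds with $C_t=C_6^\theta$. With this choice of the constant, the threshold of Theorem \ref{old} can again be kept.

\begin{Corollary}\label{lq}
Let $d=3$, $K=\emptyset$, $U_{ad}=L^2(\Omega)$, and let $\phi$ satisfy \eqref{struct}. Let $q$ be admissible for $\gamma$ with $\rho\ge0.01$, and form $\eta$ with $C_t=C_6^\theta$. If $\gamma>0$, assume in addition that $M|\bar p|\,\bar b^\gamma\le1-\tau_*^2$ almost everywhere. Then $\|\bar p\|_{L^q}<\eta$ implies the conclusions of Theorem \ref{spiral}.
\end{Corollary}

\begin{proof}
Take $\tau=\tau_*$, so that $\tau^2\ge\rho/2\ge\tau_0^2$, and $W:=(V_{\bar p}-1+\tau^2)_+/(2\tau\eps)$.

We first check \eqref{simple}. For $\gamma=0$ it follows from $|c|\le V_{\bar p}$. Let $\gamma>0$ and $b\ne\bar b$. Condition \eqref{struct} gives $|b-\bar b|\le M|s|a^\gamma$. Between $\bar y$ and $\bar y+s$ there is a subinterval on which $\phi_y\le\max\{b,\bar b\}$ and at whose endpoints $\phi_y$ takes the values $b$ and $\bar b$. Applying \eqref{struct} there, we also get $|b-\bar b|\le M|s|\max\{b,\bar b\}^\gamma$. If $b<\bar b$, it follows that $|c|\le M|\bar p|\bar b^\gamma\le1-\tau^2$. If $b>\bar b$, the geometric mean of the two bounds gives
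\[
|c|\le2L|\bar p|\bigl(\sqrt{ab}\bigr)^\gamma\le V_{\bar p}+2\tau\eps\sqrt{ab}.
\]
In both cases \eqref{simple} holds.

To check \eqref{Wform}, let $S:=\{W>0\}$. We have
\[
\|f\|_{L^t(S)}\le\|f\|_{L^2(S)}^{1-\theta}\|f\|_{L^6}^\theta\le C_6^\theta\|f\|_{L^2(S)}^{1-\theta}\|\nabla f\|^\theta .
\]
With this in place of \eqref{GN}, the proof of Lemma \ref{form} gives
\[
\int_SV_{\bar p}f^2dx\le(1-\delta)\Bigl(2\tau\eps\|\nabla f\|^2+(1-\tau^2)\int_Sf^2dx\Bigr),\qquad1-\delta:=\Bigl(\frac{\|\bar p\|_{L^q}}\eta\Bigr)^{\frac1{1-\gamma}} .
\]
Subtracting $(1-\tau^2)\int_Sf^2dx$ yields \eqref{Wform}.
\end{proof}

\begin{Remark}
The dimension entered this proof only through Sobolev's inequality. For $d=2$ the corollary therefore holds if $\rho,\theta,\eta$ are computed with a real number $d'\in(2,2q(1-\gamma)]$ in place of $d$, and $C_6$ is replaced by the constant in $\|f\|_{L^{2d'/(d'-2)}}\le C\|\nabla f\|$ on $H^1_0(\Omega)$. The threshold then depends on $\Omega$, and there is an arbitrarily small loss in the exponent of $\alpha$.
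\end{Remark}

\begin{Example}
Theorem \ref{spiral} does not require \eqref{struct}. For $\phi(y)=e^y-1$ we have $c=\bar pa$ and $a\le\max\{\sqrt{ab},\bar b\}$. Use \eqref{simple} with $W=0$ and $\tau=\frac12$. It shows that the unconstrained problem has no second stationary control if $|\bar p|\le\min\{\sqrt\alpha,\frac34e^{-\bar y}\}$ in $\Omega$.
\end{Example}

\section{Finite element discretization}\label{sec:disc}

Let $K=\emptyset$. Let $X_h$ be the space of continuous piecewise linear functions on a triangulation of $\Omega$, with nodes $x_j$, nodal basis $\varphi_j$ and interpolation operator $I_h$. Put $X_{h0}:=X_h\cap H^1_0(\Omega)$. We assume that the hypotheses on $\phi(x,\cdot)$ hold at all nodes and that
\begin{equation}\label{mesh}
\omega_{ij}:=-\int_\Omega\nabla\varphi_i\cdot\nabla\varphi_j\,dx\ge0\qquad\mbox{for }i\ne j,
\end{equation}
as is the case for meshes without obtuse (dihedral) angles. In contrast to \cite{ADH19}, we apply the quadrature $(f,g)_h:=\int_\Omega I_h[fg]\,dx$ also to the control and to the quadratic terms of the cost:
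\[
(\mathbb P_h)\qquad\min_{u_h\in X_h\cap U_{ad}}\ \frac12(y_h,y_h)_h-\int_\Omega y_0y_h\,dx+\frac\alpha2(u_h,u_h)_h ,
\]
where $y_h\in X_{h0}$ solves
\[
\int_\Omega\nabla y_h\cdot\nabla f_h\,dx+(\phi(\cdot,y_h),f_h)_h=(u_h,f_h)_h\qquad\forall f_h\in X_{h0}.
\]
A control is stationary if $u_h=I_h\Pi(-p_h/\alpha)$, where $p_h\in X_{h0}$ solves
\[
\int_\Omega\nabla p_h\cdot\nabla f_h\,dx+(\phi_y(\cdot,y_h)p_h,f_h)_h=(y_h,f_h)_h-\int_\Omega y_0f_h\,dx\qquad\forall f_h\in X_{h0}.
\]

\begin{Theorem}
Assume \eqref{mesh}, let $(\bar u_h,\bar y_h,\bar p_h)$ be stationary for $(\mathbb P_h)$, and form $a,b,c$ with $\bar y_h,\bar p_h$. Suppose that $\tau>0$ and $0\le W\in X_h$ satisfy \eqref{Wcond} at all interior nodes, and that $(Wf_h,f_h)_h<\|\nabla f_h\|^2$ for $0\ne f_h\in X_{h0}$. Then $\bar u_h$ is the only stationary control and the unique global minimum of $(\mathbb P_h)$.
\end{Theorem}

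\begin{proof}
Let $(u_h,y_h,p_h)$ be stationary. The functions $w_h=y_h-\bar y_h$ and $z_h=(p_h-\bar p_h)/\eps$ solve the discrete form of \eqref{system} with $r=0$. We test with the components of $I_h\Psi(w_h,z_h)$ and put $N_h:=I_hN(w_h,z_h)$. For $f_h,g_h\in X_h$ one has
\[
\int_\Omega\nabla f_h\cdot\nabla g_h\,dx=\sum_{i<j}\omega_{ij}\bigl(f_h(x_i)-f_h(x_j)\bigr)\bigl(g_h(x_i)-g_h(x_j)\bigr).
\]
By \eqref{mesh} and \eqref{twopoint}, the gradient terms thus add up to at least $\eps\|\nabla N_h\|^2$. The other terms are sums over nodes, at which $T\le\eps WN_h^2$ as before. Hence $\|\nabla N_h\|^2\le(WN_h,N_h)_h$, so $N_h=0$ and $u_h=\bar u_h$. A global minimum exists and is stationary, hence it equals $\bar u_h$.
\end{proof}

In particular, the conditions of Corollary \ref{linf} give uniqueness for $(\mathbb P_h)$ if $\bar p$ is replaced by $\bar p_h$ and $\lambda_1$ by the minimum of $\|\nabla f_h\|^2/(f_h,f_h)_h$ over $X_{h0}\setminus\{0\}$.

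\section{Counterexamples}\label{sec:ex}

In this section $\Omega$ and $\alpha$ are arbitrary.

\begin{Example}
\emph{The bound $1+\alpha\lambda_1^2$ in Corollary \ref{linf} cannot be increased.} Let $\beta>1+\alpha\lambda_1^2$, and let $e_1>0$ be the first Dirichlet eigenfunction with $\|e_1\|=1$. Choose $\bar p\in C_c^\infty(\Omega)$ with $0\le M\bar p<\beta$ and $M\int_\Omega\bar pe_1^2\,dx>1+\alpha\lambda_1^2$. Put $\bar u:=-\bar p/\alpha$, let $\bar y\in Y$ solve $-\Delta\bar y+\frac M2\bar y|\bar y|=\bar u$, and define
\[
\phi(x,y):=\tfrac M2\bigl((y-\bar y(x))|y-\bar y(x)|+\bar y(x)|\bar y(x)|\bigr),\qquad y_0:=\bar y+\Delta\bar p .
\]
Then \eqref{struct} holds with $\gamma=0$, and $\bar u$ is stationary for the unconstrained problem. For the control $u$ with state $\bar y+se_1$, equality in \eqref{basic} gives
\[
2\bigl(J(u)-J(\bar u)\bigr)=s^2\Bigl(1+\alpha\lambda_1^2-M\int_\Omega\bar pe_1^2\,dx\Bigr)+O(s^3)<0
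\]
for small $s>0$. So any global minimum is a second stationary control. The same is true for sufficiently wide finite control bounds.
\end{Example}

\begin{Example}\label{noweight}
\emph{For $\phi(y)=|y|^{m-1}y$ with $1<m<2$, no positive bound on $\|\bar p\|_{L^q}$ implies even local optimality.} Consider the unconstrained problem. Let $0\le\zeta\in C_c^\infty(\Omega)$ equal $1$ on a ball $B$, and let $0\ne f\in C_c^\infty(B)$. For $\delta\in(0,1)$ and $n\in\mathbb N$ put
\[
\bar y:=\delta n^{-2}\zeta^2(2+\cos nx_1),\quad\bar u:=-\Delta\bar y+\bar y^m,\quad\bar p:=-\alpha\bar u,\quad y_0:=\bar y+\Delta\bar p-\phi'(\bar y)\bar p .
\]
Here $\bar p\in C^2_c(\Omega)$, the control $\bar u$ is stationary, and $\|\bar p\|_{L^\infty}\le C\delta$ uniformly in $n$. The second derivative of the cost along the states $\bar y+sf$ at $s=0$ is
\[
\|f\|^2+\alpha\|-\Delta f+\phi'(\bar y)f\|^2+\alpha\int_B\bar u\,\phi''(\bar y)f^2dx .
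\]
Up to terms bounded in $n$, this equals
\[
\alpha m(m-1)\delta^{m-1}n^{4-2m}\int_B\cos(nx_1)\,(2+\cos nx_1)^{m-2}f^2dx .
\]
The periodic function $\cos\xi\,(2+\cos\xi)^{m-2}$ has negative mean. For every fixed $\delta$ the second derivative therefore tends to $-\infty$ as $n\to\infty$.
\end{Example}

\begin{Proposition}\label{both}
Let $y_0=0$ and $u_b=-u_a=1$. There are a nonlinearity satisfying \eqref{struct} with $\gamma=0$ and state constraints such that $(0,0,0,0)$ is a stationary point of $(\mathbb P)$ and a second stationary control exists.
\end{Proposition}

\begin{proof}
\emph{Step 1: two potentials.} Take open balls $D_\pm\Subset\Omega$ with disjoint closures and centres $x_\pm$. Take smooth connected open sets $E_\pm\Subset\Omega$ with disjoint closures such that $x_\pm\in E_\pm$ and $D_\pm\setminus E_\mp$ has small measure. Thus $E_+$ consists of most of $D_-$ and a thin corridor leading to $x_+$, and conversely. Put $D=D_+\cup D_-$ and $E=E_+\cup E_-$.

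If $|u|\le1$ and $u=\mp1$ on $E_\pm$, then $u$ is close to $\pm1$ in $L^2(D_\pm)$. By the $L^2$--$L^\infty$ estimate and the maximum principle, we can fix $E_\pm$ and closed balls $K_\pm\subset D_\pm\cap E_\pm$ around $x_\pm$ such that, for every such $u$, the solution $y\in H^1_0(D)$ of $-\Delta y+y=u$ satisfies $\pm y>0$ on $K_\pm$. Let
\[
K:=K_+\cup K_-,\quad g:=1_{K_+}-1_{K_-},\quad A:=1+n1_{\Omega\setminus D},\quad B:=1+n1_{\Omega\setminus E},\quad p_n:=(-\Delta+B)^{-1}g,
\]
where inverses refer to Dirichlet conditions on $\partial\Omega$. We claim that for some $n\in\mathbb N$
\begin{equation}\label{star}
|u|\le1,\ \ u=-\sign p_n\mbox{ on }\{p_n\ne0\}\quad\Longrightarrow\quad\pm(-\Delta+A)^{-1}u>0\mbox{ on }K_\pm .
\end{equation}
Suppose instead that $u_n$ violates \eqref{star} for each $n$. By the energy estimate, $p_n$ converges weakly in $H^1_0(\Omega)$ to the solution $p\in H^1_0(E)$ of $-\Delta p+p=g$, and $\pm p>0$ in $E_\pm$. Along a subsequence, $p_n\to p$ almost everywhere and $u_n\rightharpoonup u$ in $L^2(\Omega)$, so $u=\mp1$ on $E_\pm$. Likewise $(-\Delta+A)^{-1}u_n$ converges weakly to the function $y\in H^1_0(D)$ considered above. By interior regularity in $D$ the convergence is uniform on $K$, which is a contradiction. We fix $n$ with \eqref{star}.

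\emph{Step 2: a fixed point.} For $\lambda\ge1$ and $y\in L^2(\Omega)$ put
\[
B_y:=A+(B-A)\min\{1,(\lambda|y|-1)_+\},\qquad p:=(-\Delta+B_y)^{-1}(y+\lambda g),\qquad u:=\Pi(-p/\alpha).
\]
The map $y\mapsto(-\Delta+A)^{-1}u$ is continuous on $L^2(\Omega)$, and its range is bounded in $H^2(\Omega)$ independently of $\lambda$. Schauder's theorem gives a fixed point $y_\lambda$, with associated $p_\lambda$ and $u_\lambda$. The functions $p_\lambda/\lambda$ are also bounded in $H^2(\Omega)$. Along a sequence $\lambda\to\infty$ we thus have $u_\lambda\rightharpoonup u_*$ in $L^2(\Omega)$, and $y_\lambda\to y_*$, $p_\lambda/\lambda\to p_*$ uniformly. Moreover $u_*=-\sign p_*$ on $\{p_*\ne0\}$.

On $\{y_*\ne0\}$ we have $B_{y_\lambda}\to B$. Almost everywhere on $\{y_*=0\}$ we have $u_*=-\Delta y_*+Ay_*=0$, and hence $p_*=0$. So $B_{y_\lambda}p_\lambda/\lambda\to Bp_*$ boundedly almost everywhere, which shows that $p_*=p_n$. By \eqref{star}, $\pm y_*>0$ on $K_\pm$. We fix $\lambda$ such that $y:=y_\lambda$ has the same property.

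\emph{Step 3: the data.} Choose $\zeta\in C_c^\infty(-1,1)$ with $\zeta(0)=0$, $\zeta'(0)=1$ and $-\frac1n\le\zeta'\le1$. Define
\[
\phi(x,s):=A(x)s+\bigl(B_y(x)-A(x)\bigr)\lambda^{-1}\zeta\bigl(\lambda(s-y(x))\bigr).
\]
Since $B_y=A$ where $\lambda|y|\le1$, we have $\phi(x,0)=0$. The derivative of $\phi$ in $s$ is bounded and uniformly Lipschitz in $s$. It is nonnegative because $A,B_y\ge1$ and $|B_y-A|\le n$. Moreover $\phi(\cdot,y)=Ay$ and $\phi_y(\cdot,y)=B_y$. Finally, let $(y_a,y_b)=(-1,y)$ on $K_+$ and $(y_a,y_b)=(y,1)$ on $K_-$. Then both $(0,0,0,0)$ and $(u_\lambda,y,p_\lambda,\lambda g\,dx)$ are stationary points, and $y\neq0$.
\end{proof}

\section{Appendix}

\begin{Lemma}\label{app}
The maps $\Psi$ and $N$ in \eqref{field} have Lipschitz extensions to $\R^2$, with $\Psi(0,z)=(0,z)$ and $\Psi(w,0)=(e^\pi\tau^2w,0)$. They satisfy $|\psi_1|\le e^\pi\tau N$, $|z|\le2N$ and
\begin{equation}\label{twopoint}
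\bigl(\Psi(\xi)-\Psi(\xi')\bigr)\cdot(\xi-\xi')\ge\bigl(N(\xi)-N(\xi')\bigr)^2\qquad\forall\xi,\xi'\in\R^2 .
\end{equation}
For $w,z\in X$, the functions $\psi_1(w,z)$, $\psi_2(w,z)$, $N(w,z)$ belong to $X$ and \eqref{grad} holds.
\end{Lemma}

\begin{proof}
On approaching a point $(0,z)$ with $z\ne0$ we have $\vartheta\to0$, so $\Psi\to(0,z)$ and $N\to|z|$. On approaching $(w,0)$ with $w\ne0$, the pair $(\sigma,\vartheta)$ tends to $(e^\pi\tau,\frac\pi2)$ from one side and to $(\tau,-\frac\pi2)$ from the other. In both cases $\Psi\to(e^\pi\tau^2w,0)$ and $N\to e^{\pi/2}\tau|w|$. The extended maps are continuous, positively homogeneous of degree one, and smooth on each closed quadrant away from the origin. They are therefore Lipschitz.

In an open quadrant write $U:=(\sigma w,z)=\pm\varrho\,(\sin\vartheta,\cos\vartheta)$ with $\varrho=|U|$, so that $N=e^{-\vartheta}\varrho$. Then
\[
|\psi_1|\le\sigma e^{-\vartheta}N\le e^\pi\tau N,\qquad|z|=e^\vartheta\cos\vartheta\,N\le2^{-1/2}e^{\pi/4}N\le2N .
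\]
Along a line in this quadrant, with a dot denoting the derivative,
\[
\dot w\dot\psi_1+\dot z\dot\psi_2=\dot U\cdot\bigl(e^{-2\vartheta}\dot U-2\dot\vartheta e^{-2\vartheta}U\bigr)=e^{-2\vartheta}\bigl(\dot\varrho^2+\varrho^2\dot\vartheta^2-2\varrho\dot\varrho\dot\vartheta\bigr)=\dot N^2 .
\]
If $\xi,\xi'$ are off the axes, the segment joining them meets the axes in at most two points. We integrate the last identity over this segment, parametrized affinely by $[0,1]$, and apply the Cauchy--Schwarz inequality. This gives \eqref{twopoint}, which extends to all $\xi,\xi'$ by continuity.

Finally, let $w,z\in X$. The compositions lie in $X$ because $\Psi$ and $N$ are Lipschitz and vanish at the origin. Extend all functions by zero to $\R^d$. Apply \eqref{twopoint} to the values of $(w,z)$ at $x$ and at its translate by $h$ in a coordinate direction, divide by $h^2$, integrate, and sum over the directions. Difference quotients of $H^1(\R^d)$ functions converge in $L^2(\R^d)$, so the limit $h\to0$ gives \eqref{grad}.
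\end{proof}

\end{document}
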